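# Critical Values for the Entire Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some selection procedures follow the Lasso path until a coefficient reaches a threshold, and read that threshold as a critical value. We ask how high the path can climb when the response is pure Gaussian noise. In units of least squares standard errors, the worst-case critical value over all full-rank designs with $p$ standardized columns is asymptotically $\frac{\sqrt2+\sqrt3}{2}\sqrt{\log p}$. This is about 11% above the Bonferroni value $\sqrt{2\log p}$, which suffices at any fixed regularization parameter. For one prespecified coefficient the answer is $\frac12\sqrt{\log p}$, and we find the constant for every number of coefficients in between. The upper bound holds in finite samples and for every norm penalty. We also show that the Bonferroni constant returns for well-conditioned designs, and under a robust spark condition when $p>n$. This removes a square root of the model size from the threshold at which stable adaptive model selection was known to stop.

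**Keywords:** Critical value; Gaussian concentration; Lasso path; Maximal inequality; Threshold

## 1 Introduction

The Lasso (Tibshirani, 1996) is usually computed as a path (Efron et al., 2004), and a coefficient that grows large along the path is taken as a sign of importance. Fu and Fan (2014) make this into an algorithm, stable adaptive model selection (SAMS). It admits the first variable whose coefficient reaches a level $\tau$, refits by least squares, and repeats on the residuals. They liken $\tau$ to a critical value. Their Theorem 1 shows that pure noise does not reach $\tau$ if $\tau$ is a large multiple of $\sqrt{k(\log p)/n}$, where $k$ is the size of the largest model on the path. This leaves a natural question. If $\tau$ is a critical value, how large does it have to be?

Several lines of work come close. Lockhart et al. (2014) study the null behavior of the path at the points where variables enter. Giacobino et al. (2017) and Descloux and Sardy (2021) calibrate thresholds by null statistics computed at one end of the path. Lounici (2008) and Ye and Zhang (2010) bound the sup-norm error of the Lasso under coherence or cone conditions, with the penalty above the noise level. Bellec and Zhang (2022) and Chen et al. (2026) obtain sup-norm guarantees for random designs. Miolane and Montanari (2021) and Celentano et al. (2023) describe the Lasso uniformly over a compact range of penalties when the design is Gaussian. To our knowledge, the largest value attained along the whole path of a fixed design has not been determined.

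Two known facts suggest that this value could be enormous. The path can have $(3^p+1)/2$ linear pieces (Mairal and Yu, 2012). Moreover, the critical value that protects least squares against an arbitrary choice of submodel is of order $\sqrt p$ for the worst design (Berk et al., 2013). The latter is the closest analogue of our problem.

We show that the Lasso path never needs more than order $\sqrt{\log p}$, and we find the constant. If $p^{\gamma}$ coefficients are monitored, the worst-case critical value is asymptotically $K^*(\gamma)\sqrt{\log p}$ standard errors, where

$$K^*(\gamma)=\frac{\sqrt{2\gamma}+\sqrt{2\gamma+1}}{2},\qquad 0\le\gamma\le1. \tag{1}$$

This exceeds the Bonferroni constant $\sqrt{2\gamma}$ for every $\gamma$.

Like Bellec and Tsybakov (2017), we combine the Lipschitz property of penalized fits with Gaussian concentration. They work at a fixed penalty, whereas our task is to count how many essentially different values one coefficient takes as the penalty varies. Our lower bound is recursive, as is the construction of Mairal and Yu (2012). The difference is that we cannot choose the response, and the oscillations must be as large as a standard error.

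Section 2 defines the problem and explains (1) informally. Section 3 states the results. Proofs are in the appendices.

## 2 The height of the Lasso path

Consider the model

$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $X$ is a fixed $n\times p$ matrix with $p\ge2$. We call $X$ standardized if its columns have norm $\sqrt n$. The symbol $\|\cdot\|$ denotes the Euclidean norm. The Lasso solution $\widehat\beta^\lambda$ minimizes

$$\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{2}$$

As in the theory of Fu and Fan (2014), we take the inner path of SAMS to be the path of (2).

### 2.1 The statistic and its critical value

When $X$ has full column rank, let $\mathrm{se}_j=\sigma\{(X^TX)^{-1}\}_{jj}^{1/2}$ be the least squares standard error.

**Definition 1.** *The height of the path on a set $J\subset\{1,\dots,p\}$ is*

$$H_J=\max_{j\in J}\ \sup_{\lambda>0}\ \frac{|\widehat\beta_j^\lambda-E\widehat\beta_j^\lambda|}{\mathrm{se}_j}.$$

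*The critical value $K(p,q,\alpha)$ is the infimum of all $t$ such that, under $\beta_0=0$, $P(H_J>t)\le\alpha$ for every standardized design of full column rank $p$ and every $J$ of size $q$.*

The Lasso is an odd function of $y$, so $E\widehat\beta^\lambda=0$ when $\beta_0=0$. The event $H_J>t$ then says that some monitored noise coefficient exceeds $t$ standard errors somewhere on the path.

### 2.2 An example

A useful bound cannot come from treating the Lasso as an arbitrary selector. Let $n=p$, $\sigma=1$ and $\beta_0=0$, and take the columns

$$x_j=\sqrt n\,e_j\quad(j<p),\qquad x_p=\sqrt{n/2}\,\Big(e_p+(p-1)^{-1/2}\sum_{j<p}e_j\Big).$$

The eigenvalues of $n^{-1}X^TX$ lie between $1-2^{-1/2}$ and $1+2^{-1/2}$. Regress $y$ on $x_p$ and on those $x_j$, $j<p$, with $y_j<0$. The coefficient of $x_p$, divided by $\mathrm{se}_p$, equals

$$\frac{y_p+(p-1)^{-1/2}\sum_{j<p}(y_j)_+}{1+(p-1)^{-1}\#\{j<p:y_j\ge0\}},$$

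which is of order $\sqrt p$. On the same design, Theorem 3 below keeps the entire Lasso path within $(1+o(1))\sqrt{2\log p}$ standard errors.

### 2.3 How to interpret the constant

A standardized Lasso coefficient is the average of two terms. One is the least squares $z$-statistic, which does not depend on $\lambda$. The other is a 1-Lipschitz function of the standardized noise, and it takes at most about $\sqrt p$ essentially different values along the path. Maximizing the first term over $q$ variables, and the second over $q\sqrt p$ pairs of variable and penalty, suggests

$$\tfrac12\sqrt{2\log q}+\tfrac12\sqrt{2\log(q\sqrt p)}.$$

This is (1) with $q=p^\gamma$. The next section makes the calculation rigorous and shows that, for suitable designs, nothing in it can be improved to first order.

## 3 Theoretical properties

The first theorem requires only full rank, and it allows a signal.

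**Theorem 1.** *Let $X$ have full column rank and let $\beta_0$ be arbitrary. Put $T=p+\|X\beta_0\|^2/\sigma^2$ and $N=15\sqrt{T\log T}$. For any $J$ of size $q$ and any $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$H_J\le \frac12\sqrt{2\log\frac{4q}{\alpha}}+\frac12\sqrt{2\log\frac{4qN}{\alpha}}+1. \tag{3}$$

*The same holds when $\|\beta\|_1$ in (2) is replaced by any norm.*

With a signal, (3) is a simultaneous band around the mean path. Without one, it is a critical value that remains valid for any data-dependent choice of $\lambda$.

The lower bound passes through the generalized problem

$$\min_b\ \tfrac12\|z-Ab\|^2+\lambda\|Fb\|_1, \tag{4}$$

where $z$ is standard normal, $A$ is any matrix, and $F$ has $D$ rows and full column rank. Write $u_\lambda(z)$ for the unique fitted vector $Ab$. We first show that any linear functionals of this fit can be imitated by coefficients of an ordinary standardized Lasso. Under $\beta_0=0$, define

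$$H_J^*=\frac{\max_{j\in J}\sup_{\lambda>0}|\widehat\beta^\lambda_j|}{\max_{j\in J}\mathrm{se}_j}\le H_J,$$

which corresponds to one common threshold on $J$.

**Proposition 1.** *Fix a problem (4) and unit vectors $v_1,\dots,v_q$. Let $n\ge p\ge2(D+q)$ and $\beta_0=0$. There are standardized $n\times p$ designs $X_M$ of full column rank and a set $J$ of size $q$ such that, for every $t$,*

$$\liminf_{M\to\infty}P(H^*_J>t)\ge P\Big(\max_{j\le q}\sup_{\lambda>0}|v_j^Tu_\lambda(z)|>t\Big).$$

Next we build a problem (4) whose path searches through nearly $\sqrt D$ different fits. Let $U_k$ be the expected maximum of $k$ independent standard normal variables.

**Proposition 2.** *Fix integers $B\ge2$ and $m\ge1$, and put $\Gamma=10^5B^2$. For each integer $L\ge1$ there is a problem (4) with $D\le C(B,m)L^{10}\Gamma^L$, together with $m^L$ unit vectors $v_j$, such that as $L\to\infty$,*

$$\max_j\sup_{\lambda>0}v_j^Tu_\lambda(z)\ge\sqrt L\,\Big\{\frac{U_m+\sqrt{U_m^2+U_B^2}}{2}-o_P(1)\Big\}.$$

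Together the propositions show that Theorem 1 is sharp under the null.

**Theorem 2.** *Let $\beta_0=0$, $n\ge p\to\infty$, $1\le q\le p$ and $\log q/\log p\to\gamma$. For every $t<K^*(\gamma)$ there are standardized designs of full column rank and sets $J$ of size $q$ such that*

$$P\big(H_J>t\sqrt{\log p}\big)\to1.$$

*If $q\le p/4$, the same holds for $H_J^*$.*

Our main result follows by combining Theorem 2 with (3) at $T=p$.

**Corollary 1.** *For fixed $\alpha\in(0,1)$, if $\log q/\log p\to\gamma$, then $K(p,q,\alpha)/\sqrt{\log p}\to K^*(\gamma)$. In particular,*

$$K(p,p,\alpha)\sim\frac{\sqrt2+\sqrt3}{2}\sqrt{\log p},\qquad K(p,1,\alpha)\sim\frac12\sqrt{\log p}.$$

Thus the Bonferroni rule can have error probability tending to one when it is applied along the path. No dimension-free critical value exists even for one coefficient. Since Theorem 1 covers every norm, no norm penalty is worse than the Lasso to first order.

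The designs in Theorem 2 are very large and nearly singular. Some ill-conditioning is necessary to beat Bonferroni when $q=p$, as the next theorem shows. Its second part allows $p>n$ and uses the following notion of Fan and Lv (2013).

**Definition 2.** *For $c>0$, the robust spark $\kappa_c$ is the least number of columns of $n^{-1/2}X$ whose Gram matrix has an eigenvalue below $c^2$. It is infinite if there are no such columns.*

For $\Lambda\ge1$, put

$$t_\alpha(\Lambda)=1+\sqrt{2\log\{18\Lambda p\,(\log_2 64p)^2/\alpha\}}.$$

For fixed $\alpha$ and $\Lambda=p^{o(1)}$, this is $(1+o(1))\sqrt{2\log p}$.

**Theorem 3.** *(a) Let $X$ have full column rank and $\beta_0=0$. Let $\Lambda$ be the largest eigenvalue of the correlation matrix of the least squares estimates. Then $H_{\{1,\dots,p\}}\le t_\alpha(\Lambda)$ with probability at least $1-\alpha$.*

*(b) Let $X$ be arbitrary, and let the response be $Q\varepsilon$ for a fixed matrix $Q$ of operator norm at most one. With probability at least $1-\alpha$, for all $\lambda>0$, every Lasso solution with $\|\widehat\beta^\lambda\|_0<\kappa_c/2$ satisfies*

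$$\|\widehat\beta^\lambda\|_\infty\le\frac{\sigma\,t_\alpha(1)}{c\sqrt n}.$$

Orthogonal designs show that the leading constant cannot be lowered in either part. Now let $Q$ be the projection onto the orthogonal complement of the true variables. The least squares residual from the true model is $Q\varepsilon$, so part (b) gives a stopping result.

**Corollary 2.** *Run SAMS with $\tau>\sigma t_\alpha(1)/(c\sqrt n)$, starting each inner path at zero and confining it to fewer than $\kappa_c/2$ active variables. With probability at least $1-\alpha$, whenever the SAMS active set equals $\mathrm{supp}(\beta_0)$, no coefficient on the next inner path reaches $\tau$, and the algorithm stops.*

The threshold is of order $\sqrt{(\log p)/n}$, against $\sqrt{k(\log p)/n}$ in Theorem 1 of Fu and Fan (2014). Their result does allow non-Gaussian errors and models twice as large.

One variant is not settled here. Suppose a common threshold is applied to all $p$ coefficients and is measured in units of $\max_j\mathrm{se}_j$. Orthogonal designs and Theorem 1 place its worst-case constant between $\sqrt2$ and $(\sqrt2+\sqrt3)/2$. By Theorem 2, the upper value is the correct one when only a quarter of the coefficients are monitored.

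## A Proofs of main results

We take $\sigma=1$ and absorb the factor $n$ of (2) into $\lambda$. We use four published results.

* *Gaussian concentration* (Boucheron et al., 2013, Theorem 5.6). If $\Phi$ is a 1-Lipschitz function of a standard normal vector, then $P(\Phi>E\Phi+t)\le e^{-t^2/2}$ for $t\ge0$.
* *John (1948).* For any norm $h$ on $\mathbf R^p$ there is a positive definite $\Omega$ with $\|\Omega^{-1}u\|\le h(u)\le\sqrt p\,\|\Omega^{-1}u\|$ for all $u$.
* *Kirszbraun (1934).* A 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space.
* *Figiel et al. (1977).* For $\delta\in(0,1/2]$ and $k\ge1$ there is a matrix $F$ with at most $C\delta^{-3}k$ rows such that $(1-\delta)\|b\|\le\|Fb\|_1\le\|b\|$ on $\mathbf R^k$. Here $C$ is absolute.

On the column space of $X$, the function $h(u)=\min\{\|\beta\|_1:X\beta=u\}$ is a norm. After $y$ is replaced by its projection on that space, the fit and the residual are

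$$u_\lambda(y)=\arg\min_u\{\tfrac12\|y-u\|^2+\lambda h(u)\},\qquad r_\lambda=y-u_\lambda.$$

The same reduction applies to any other norm penalty and to (4). We record some standard consequences of convexity.

**Lemma 1.** *The maps $y\mapsto u_\lambda(y)$ and $y\mapsto2u_\lambda(y)-y$ are odd and 1-Lipschitz. For $\lambda>\lambda'>0$,*

$$\|u_\lambda-u_{\lambda'}\|^2\le\min\{1,\tfrac12\log(\lambda/\lambda')\}\,\big(\|r_\lambda\|^2-\|r_{\lambda'}\|^2\big). \tag{5}$$

*The path extends continuously to $[0,\infty]$, with $u_0=y$ and $u_\infty=0$.*

*Proof.* Oddness holds because $h$ is even. Optimality gives $r_\lambda/\lambda\in\partial h(u_\lambda)$. For two responses, monotonicity of $\partial h$ shows that the differences of fits and of residuals satisfy $(\Delta u)^T\Delta r\ge0$. Hence both $\|\Delta u\|$ and $\|\Delta u-\Delta r\|$ are at most $\|\Delta u+\Delta r\|=\|\Delta y\|$.

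For two penalties, monotonicity gives $(\lambda' r_\lambda-\lambda r_{\lambda'})^T(r_\lambda-r_{\lambda'})\le0$, that is,

$$(\lambda+\lambda')\|r_\lambda-r_{\lambda'}\|^2\le(\lambda-\lambda')(\|r_\lambda\|^2-\|r_{\lambda'}\|^2).$$

Since $(\lambda-\lambda')/(\lambda+\lambda')=\tanh\{\frac12\log(\lambda/\lambda')\}$, (5) follows. Comparing the objective with its values at $y$ and at $0$ gives $\|r_\lambda\|^2\le2\lambda h(y)$ and $h(u_\lambda)\le\|y\|^2/(2\lambda)$, which identify the endpoints. ∎

Write $\mathrm{osc}(f,I)=\sup_If-\inf_If$. Let $f$ be a random continuous function on $[0,\infty]$ with $E\sup|f|<\infty$. Then $E\,\mathrm{osc}(f,[a,b])$ is continuous in $(a,b)$ and vanishes when $a=b$. So for any $\delta>0$ we can cut $[0,\infty]$, from the left, into finitely many closed cells whose expected oscillations all equal $\delta$, except for the last, which is at most $\delta$. We call this the $\delta$-partition of $f$, and call the cells other than the last *full*.

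### A.1 Proof of Theorem 1

The main step is a deterministic bound on the oscillation of one linear functional. Splitting a path into geometric windows matched to a spectrum is a familiar device for gradient flows on quadratics; see Gupta et al. (2021). Here John's theorem supplies the spectrum.

**Lemma 2.** *Let $h$ be a norm on $\mathbf R^p$, let $\|v\|=1$, and put $f(\lambda)=v^Tu_\lambda(y)$. Let $R\ge2$ and $\eta=2\sqrt p/R$. For intervals $I_1,\dots,I_k$ with disjoint interiors,*

$$\sum_{i=1}^k\mathrm{osc}(f,I_i)\le\Big(2k\eta+4p\eta+\sqrt{\tfrac32\log R}\Big)\|y\|.$$

*Proof.* Since $u_{a\lambda}(ay)=au_\lambda(y)$ for $a>0$, we may take $\|y\|=1$. Let $\Omega$ be John's matrix. We have $r_\lambda^Tx\le\lambda h(x)$ for all $x$, and $h(u_\lambda)\le1/(2\lambda)$. Therefore

$$\|\Omega r_\lambda\|\le\lambda\sqrt p,\qquad\|\Omega^{-1}u_\lambda\|\le1/(2\lambda). \tag{6}$$

For each integer $s$, let $\Pi_s^-,\Pi_s^0,\Pi_s^+$ be the spectral projections of $\Omega$ for $(0,R^{s-1})$, $[R^{s-1},R^{s+2})$ and $[R^{s+2},\infty)$. Define

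$$g_s(\lambda)=v^T\Pi_s^+y+v^T\Pi_s^0u_\lambda.$$

For $\lambda\in[R^s,R^{s+1}]$, (6) gives

$$|f(\lambda)-g_s(\lambda)|\le\|\Pi_s^+r_\lambda\|+\|\Pi_s^-u_\lambda\|\le\frac{\sqrt p}R+\frac1{2R}\le\eta.$$

Let $g=g_s$ on $[R^s,R^{s+1})$. It suffices to bound the total variation of $g$ by $4p\eta+(\frac32\log R)^{1/2}$.

Each eigenvalue changes class twice as $s$ varies. So $g$ has at most $2p$ jumps, each of size at most $2\eta$.

Let $t_s\ge0$ be the increase of $\|r_\lambda\|^2$ over $[R^s,R^{s+1}]$, so that $\sum_st_s\le1$. By (5) and the Cauchy–Schwarz inequality, the path $u_\lambda$ has length at most $(\frac12t_s\log R)^{1/2}$ on this window. Each eigenvalue is in the middle class for exactly three values of $s$, so $\sum_s\|\Pi_s^0v\|^2=3$. The variation of $g$ inside the windows is therefore at most

$$\sum_s\|\Pi_s^0v\|\,(\tfrac12t_s\log R)^{1/2}\le(\tfrac32\log R)^{1/2}.\qquad∎$$

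We now prove the theorem. Let $v_j$ be the unit vector in the direction of $X(X^TX)^{-1}e_j$. Then

$$f_j(\lambda):=\widehat\beta_j^\lambda/\mathrm{se}_j=v_j^Tu_\lambda.$$

The projected response satisfies $E\|y\|\le\sqrt T$. Suppose the $\frac12$-partition of $f_j$ has $k$ full cells. Apply Lemma 2 with $R=16T^{3/2}$. Since $T\ge p\ge2$, we have $2\eta\sqrt T\le\frac14$, $4p\eta\le\frac12$ and $\log R\le5.5\log T$. Taking expectations,

$$k/2\le k/4+3.5\sqrt{T\log T}.$$

Hence the partition has at most $14\sqrt{T\log T}+1\le N$ cells.

Write

$$f_j(\lambda)-Ef_j(\lambda)=\tfrac12Z_j+\tfrac12W_j(\lambda),$$

where $Z_j=v_j^T\varepsilon$ is standard normal and $W_j(\lambda)$ is $v_j^T(2u_\lambda-y)$ minus its mean. For a cell $I$, the variables $\sup_I W_j$ and $\sup_I(-W_j)$ are 1-Lipschitz in $\varepsilon$ by Lemma 1. Since $W_j$ has mean zero at each point, their means are at most

$$2E\,\mathrm{osc}(f_j,I)+2\,\mathrm{osc}(Ef_j,I)\le2.$$

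Gaussian concentration and the union bound now give

$$P\Big(\max_{j\in J}\sup_\lambda|W_j(\lambda)|>2+t\Big)\le2qNe^{-t^2/2},\qquad P\Big(\max_{j\in J}|Z_j|>t'\Big)\le2qe^{-t'^2/2}.$$

Setting both bounds equal to $\alpha/2$ proves (3). ∎

### A.2 Proof of Proposition 2

The construction has $L$ levels, each with $B$ states. Whenever one level passes through a state, it drives the next level through all of its states. The path therefore visits all $B^L$ combinations. The dimension falls by the factor $\Gamma=10^5B^2$ from one level to the next, which is the source of the square root.

**Step 1: the construction.** Fix $\vartheta\in(0,\pi/4]$, to be chosen at the end as a function of $B$ and $m$. Put

$$d_l=L^3\Gamma^{L-l}\quad(0\le l\le L),\qquad\Delta=\frac{\pi}{24B},\qquad\phi_a=\frac\pi4+a\Delta\quad(1\le a\le2B).$$

Then $\phi_{2B}=\pi/3$, and $\frac12\le\cos\phi_a\le2^{-1/2}\le\sin\phi_a$.

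A vector $r$ of the sample space consists of the following blocks:

* $r_l\in\mathbf R^{d_l}$ for $0\le l\le L$;
* $s_l\in\mathbf R^{d_l}$ for $1\le l\le L$;
* $w_l=(w_{l,0},\dots,w_{l,B})\in(\mathbf R^m)^{B+1}$ for $1\le l\le L$.

The corresponding blocks of $z$ are $z_l^r,z_l^s,z_l^w$. For $1\le k\le B$ let $C_kw_l=w_{l,0}\cos\vartheta+w_{l,k}\sin\vartheta$, so that $C_kC_k^T=I_m$.

There is one group at level $0$, and there are groups $(l,a)$, $1\le a\le2B$, at each level $1\le l\le L$. Each group $g$ has a linear map $A_g$, given by

$$A_0r=d_0^{-1/2}\big(r_0/4,\ \sqrt{60}\,r_1\big),$$

$$A_{l,a}r=\Big(\sqrt{\tfrac{\cos\phi_a}{d_l}}\,r_l,\ \sqrt{\tfrac{\sin\phi_a}{d_l}}\,s_l,\ L^{-1/2}C_kw_l\Big)\qquad\text{if }a=2k-1,$$

$$A_{l,a}r=\Big(\sqrt{\tfrac{\cos\phi_a}{d_l}}\,r_l,\ \sqrt{\tfrac{\sin\phi_a}{d_l}}\,s_l,\ \sqrt{\tfrac{60}{d_l}}\,r_{l+1}\Big)\qquad\text{if }a=2k.$$

The third block is omitted when $l=L$ and $a$ is even.

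In (4), let $Ab=\sum_gA_g^Tb_g$. Let $F$ be block diagonal, with blocks $F_g$ given by the theorem of Figiel et al. for $\delta=1/(2L^2)$. There are $2BL+1$ groups, each of dimension at most $3d_0+m$. Hence $D\le C(B,m)L^{10}\Gamma^L$.

Let $\mathcal E$ be the event that every $\|z_l^r\|/\sqrt{d_l}$ and $\|z_l^s\|/\sqrt{d_l}$ is within $1/L$ of one, and every $\|z_l^w\|$ is at most $L^{1/4}$. Since $d_l\ge L^3$ and $z_l^w$ has fixed dimension, $P(\mathcal E)\to1$.

From now on, $L$ is large, $z\in\mathcal E$ and $\lambda\in[1/8,1/2]$. All $o(1)$ terms are uniform in $z$, $\lambda$ and $l$.

**Step 2: optimality conditions.** Take any minimizer $b$, and let $r=z-Ab$. The KKT conditions say that $(A_gr)^Tx\le\lambda\|F_gx\|_1$ for all $x$, with equality at $x=b_g$. Call $g$ active if $b_g\neq0$. Then

$$\|A_gr\|\le\lambda\ \text{ for all }g,\qquad\|A_gr\|\ge(1-\delta)\lambda\ \text{ for active }g. \tag{7}$$

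For active $g$, expanding the square gives $\big\|\lambda b_g/\|b_g\|-A_gr\big\|^2\le2\delta\lambda^2$. So for each group at level $l$ we can write

$$b_g=d_l\mu_g(A_gr+e_g),\qquad\mu_g=\frac{\|b_g\|}{\lambda d_l},\qquad\|e_g\|\le\frac\lambda L. \tag{8}$$

We substitute (8) into $z=r+\sum_gA_g^Tb_g$, one block at a time. The block $w_l$ gives

$$z_l^w=w_l+\sum_kG_{l,k}C_k^T(C_kw_l+\sqrt L\,e'_k),\qquad G_{l,k}=d_l\mu_{l,2k-1}/L,$$

where $e_k'$ is the third block of $e_{l,2k-1}$. Put $w^\circ=\sqrt L\,(0,e_1',\dots,e_B')/\sin\vartheta$. Then $C_kw^\circ=\sqrt L\,e_k'$ and $\|w^\circ\|=o(1)$. The equation becomes

$$z_l^w+w^\circ=\Big(I+\sum_kG_{l,k}C_k^TC_k\Big)(w_l+w^\circ).$$

The inverse of this matrix is a contraction, so

$$w_l=\Big(I+\sum_kG_{l,k}C_k^TC_k\Big)^{-1}z_l^w+o(1). \tag{9}$$

In particular, $\|w_l\|^2/L=o(1)$.

Define $\xi_l=\|r_l\|^2/(\lambda^2d_l)$ and $\chi_l=\|s_l\|^2/(\lambda^2d_l)$. By (7), $\xi_0\le16$, and $\xi_l\le2$, $\chi_l\le\sqrt2$ for $l\ge1$. The third block of $A_{l,a}r/\lambda$ has squared norm $o(1)$ for odd $a$. For even $a$ its squared norm is at most $60\xi_{l+1}/\Gamma\le0.0012/B^2$, and the same bound holds for the second block of $A_0r/\lambda$. Thus (7) yields

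$$\begin{aligned}
&\xi_l\cos\phi_a+\chi_l\sin\phi_a\le1&&\text{for all }(l,a),\\
&\xi_l\cos\phi_a+\chi_l\sin\phi_a\ge1-0.002/B^2&&\text{for active }(l,a),\\
&\xi_0\ge15&&\text{if group }0\text{ is active}.
\end{aligned} \tag{10}$$

Let $\bar\mu_l$ be the sum of the $\mu_g$ at level $l$, and let $\mu^*=\max_l\bar\mu_l$. The influence of level $l-1$ on level $l$ is measured by

$$\nu_1=60\mu_0,\qquad\nu_l=60\sum_{a\text{ even}}\mu_{l-1,a}\quad(l\ge2).$$

In the equations for $r_l$ and $s_l$, the terms containing the $e_g$ have total norm at most $\mu^*(1+\sqrt{60\Gamma})\lambda\sqrt{d_l}/L$. Taking norms and dividing by $\lambda\sqrt{d_l}$, we find that each of

$$\Big(1+\frac{\mu_0}{16}\Big)\sqrt{\xi_0},\qquad\Big(1+\nu_l+\sum_a\mu_{l,a}\cos\phi_a\Big)\sqrt{\xi_l},\qquad\Big(1+\sum_a\mu_{l,a}\sin\phi_a\Big)\sqrt{\chi_l} \tag{11}$$

equals $1/\lambda+(1+\mu^*)\,o(1)$.

If $l\ge1$ and $\bar\mu_l>0$, then (10) gives $\max(\xi_l,\chi_l)\ge0.49$. So one of the last two quantities in (11) is at least $0.35\bar\mu_l$. If $\mu_0>0$, the first is at least $\sqrt{15}\,\mu_0/16$. Since $1/\lambda\le8$, we obtain $\mu^*\le34+(1+\mu^*)\,o(1)$. Hence $\mu^*$ is bounded, and every quantity in (11) equals $1/\lambda+o(1)$.

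**Step 3: the state of one level.** For $l\ge1$, (11) shows that $\xi_l,\chi_l>0$. Write

$$(\xi_l,\chi_l)=\rho_l(\cos\psi_l,\sin\psi_l),\qquad\psi_l\in(0,\pi/2).$$

The angle $\psi_l$ depends only on the residual, so it is continuous in $\lambda$ by Lemma 1. We claim the following.

(i) $\bar\mu_l\ge1/2$.

(ii) If $\psi_l\in[\phi_1,\phi_{2B}]$, then every active group $(l,a)$ has $|\psi_l-\phi_a|<\Delta$.

(iii) If $\nu_l=0$, then $\psi_l<\phi_1$.

(iv) If $\nu_l\ge15$, then $\psi_l>\phi_{2B}$.

For (i), the last quantity in (11) gives $(1+\bar\mu_l)2^{1/4}\ge2-o(1)$. In particular some group at level $l$ is active, and so $\xi_l+\chi_l\ge\rho_l\ge0.99$ by (10).

For (ii), suppose that $(l,a)$ is active and $|\psi_l-\phi_a|\ge\Delta$. The neighbor $\phi_{a'}$ of $\phi_a$ on the side of $\psi_l$ is closer to $\psi_l$ by $\Delta$. Hence

$$\rho_l\{\cos(\psi_l-\phi_{a'})-\cos(\psi_l-\phi_a)\}\ge0.99(1-\cos\Delta)\ge0.33\Delta^2>0.005/B^2.$$

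This contradicts the first two lines of (10).

For (iii), divide the last two quantities in (11) and use $\cos\phi_a\le\sin\phi_a$. This gives $\chi_l/\xi_l\le1+o(1)<\tan\phi_1$.

For (iv), (11) gives $\sqrt{\xi_l}\le(8+o(1))/16$. Thus $\xi_l\le0.26$ and $\chi_l\ge0.73$, so $\chi_l/\xi_l>\sqrt3=\tan\phi_{2B}$.

**Step 4: every combination of states occurs.** We use the nested interval argument familiar from horseshoe maps. Say that $\psi_l$ *sweeps* a closed interval of penalties if it takes there a value below $\phi_1$ and a value above $\phi_{2B}$.

At $\lambda=1/2$, (11) gives $\xi_0\le4+o(1)$, so $\mu_0=0$ by (10). At $\lambda=1/8$, (11) and $\xi_0\le16$ give $\mu_0\ge15$. By (iii) and (iv), $\psi_1$ sweeps $I_0=[1/8,1/2]$.

Fix any $(k_1,\dots,k_L)\in\{1,\dots,B\}^L$. Suppose that $\psi_l$ sweeps $I_{l-1}$, where $l<L$. By continuity there is a closed subinterval $I_l$ that $\psi_l$ maps onto $[\phi_{2k_l-1},\phi_{2k_l}]$. At a point where $\psi_l=\phi_{2k_l-1}$, (ii) gives $\nu_{l+1}=0$. At a point where $\psi_l=\phi_{2k_l}$, (i) and (ii) give $\nu_{l+1}\ge30$. So $\psi_{l+1}$ sweeps $I_l$.

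By induction, we can choose $\lambda\in I_{L-1}$ with $\psi_L=\phi_{2k_L-1}$. At this $\lambda$, (ii) shows that only the groups $(l,2k_l-1)$ and $(l,2k_l)$ can be active at level $l$. For $l<L$ we have $\psi_{l+1}\le\phi_{2B}$, so (iv) gives $\mu_{l,2k_l}<1/4$. For $l=L$, (ii) gives $\mu_{L,2k_L}=0$.

By (i), $\mu_{l,2k_l-1}\ge1/4$ at every level. Thus $G_{l,k_l}\ge L^2/4$, and $G_{l,k}=0$ for $k\ne k_l$. Since $C_k^TC_k$ is a projection, (9) shows that the corresponding block of the fit is

$$z_l^w-w_l=C_{k_l}^TC_{k_l}z_l^w+o(1),\qquad1\le l\le L. \tag{12}$$

**Step 5: the maximum.** For $j=(j_1,\dots,j_L)\in\{1,\dots,m\}^L$, let $v_j$ have the entry $L^{-1/2}$ at coordinate $j_l$ of the block $w_{l,0}$ for each $l$, and zeros elsewhere. Write $z_{l,k,i}$ for coordinate $i$ of the sub-block $k$ of $z_l^w$.

Choose $j_l$ to maximize $z_{l,0,i}$ over $i$. Then choose $k_l$ to maximize $z_{l,k,j_l}$ over $1\le k\le B$. Step 4 holds for all sequences $(k_l)$ on $\mathcal E$, so it holds for this one. By (12), there is a $\lambda$ with

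$$v_j^Tu_\lambda(z)=L^{-1/2}\sum_{l=1}^L\{Y_l+o(1)\},\qquad Y_l=z_{l,0,j_l}\cos^2\vartheta+z_{l,k_l,j_l}\sin\vartheta\cos\vartheta.$$

The $Y_l$ are independent and identically distributed, with mean

$$\tfrac12(U_m+U_m\cos2\vartheta+U_B\sin2\vartheta).$$

Choose $\vartheta$ so that $(\cos2\vartheta,\sin2\vartheta)$ is proportional to $(U_m,U_B)$. The law of large numbers and $P(\mathcal E)\to1$ finish the proof. ∎

### A.3 Proof of Theorem 2

Fix $B$, and put $m=\max\{1,\lfloor\Gamma^\gamma/2\rfloor\}$. There is a constant $C_B\ge1$ such that the problem of Proposition 2 has $4(D+m^L)\le C_BL^{10}\Gamma^L$. Let $L$ be the largest integer for which the right side is at most $p$. Then $L\sim\log p/\log\Gamma$. Either $m=1$ or $m^L\le2^{-L}p^\gamma$, so $m^L\le q$ for large $p$.

If $q\le p/4$, repeat some of the vectors $v_j$ until there are exactly $q$. Then $2(D+q)\le p$, and Proposition 1 applies to $H_J^*$. Otherwise, apply Proposition 1 to the $m^L$ vectors and enlarge $J$ to size $q$, which can only increase $H_J$.

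For each $p$, take $M$ so large that at most $1/p$ is lost in probability. Proposition 2 then gives the conclusion for every

$$t<\frac{U_m+\sqrt{U_m^2+U_B^2}}{2\sqrt{\log\Gamma}}.$$

Finally, $U_1=0$ and $U_k^2\sim2\log k$. As $B\to\infty$, we therefore have $U_m^2/\log\Gamma\to2\gamma$ and $U_B^2/\log\Gamma\to1$. The right side tends to $K^*(\gamma)$. ∎

### A.4 Proof of Theorem 3

Let the response be $Q\varepsilon$. Let $\Psi:\mathbf R^n\to\mathbf R^p$ be odd and $\sqrt\Lambda$-Lipschitz, with 1-Lipschitz coordinates, and put $f_j(\lambda)=\Psi_j(u_\lambda)$. We first prove that

$$P\Big(\max_j\sup_\lambda|f_j(\lambda)|>t_\alpha(\Lambda)\Big)\le\alpha. \tag{13}$$

Take the $1$-partition of each $f_j$. We count the cells by the dyadic argument of Rademacher and Menshov. The projected response $y$ has $E\|y\|^2\le p$. For $y\ne0$, (5) lets us reparametrize the path by $x=\|r_\lambda\|^2/\|y\|^2\in[0,1]$, with

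$$\|u(x)-u(x')\|^2\le|x-x'|\,\|y\|^2.$$

Let $\ell=\lceil\log_216p\rceil$, and let $\mathcal D$ be the family of dyadic subintervals of $[0,1]$ of length at least $2^{-\ell}$. Writing $\Delta_If_j$ for the increment of $f_j$ over $I$, we have

$$\sum_j\sum_{I\in\mathcal D}(\Delta_If_j)^2\le\Lambda(\ell+1)\|y\|^2.$$

The oscillation of $f_j$ on a cell is its absolute increment over some interval of values of $x$. Round that interval inward to the grid of mesh $2^{-\ell}$, discarding it if it contains no grid point. This changes the increment by at most $2^{1-\ell/2}\|y\|$. The rounded interval is a union of at most $2(\ell+1)$ members of $\mathcal D$ with disjoint interiors, and different cells of $f_j$ use different members. By the Cauchy–Schwarz inequality,

$$\sum_j\ \sum_{\text{cells }I\text{ of }f_j}\big(\mathrm{osc}(f_j,I)-2^{1-\ell/2}\|y\|\big)_+^2\le2\Lambda(\ell+1)^2\|y\|^2.$$

Since $2^{1-\ell/2}E\|y\|\le1/2$, Jensen's inequality shows that each full cell contributes at least $1/4$ in expectation. The total number of cells is therefore at most

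$$p+8\Lambda(\ell+1)^2p\le9\Lambda p(\log_264p)^2.$$

Each $f_j(\lambda)$ is odd and 1-Lipschitz in $\varepsilon$. On each cell, $\sup f_j$ and $\sup(-f_j)$ are thus 1-Lipschitz with mean at most one. Gaussian concentration and the union bound give (13).

For part (a), take $Q=I$ and $\Psi_j(u)=v_j^Tu$, with $v_j$ as in Section A.1. The Gram matrix of the $v_j$ is the correlation matrix of the least squares estimates, so $\Psi$ is $\sqrt\Lambda$-Lipschitz.

For part (b), two vectors with fewer than $\kappa_c/2$ nonzero entries satisfy $\|X(\beta-\beta')\|\ge c\sqrt n\,\|\beta-\beta'\|$. So on the images of such vectors, the map $X\beta\mapsto c\sqrt n\,\beta$ is well defined, odd and 1-Lipschitz. Let $\widetilde\Psi$ be a Kirszbraun extension, and put $\Psi(u)=\{\widetilde\Psi(u)-\widetilde\Psi(-u)\}/2$. This is an odd 1-Lipschitz extension, and (13) applies with $\Lambda=1$. ∎

## B Technical details for Proposition 1

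Let $W=A(F^TF)^{-1}F^T$, and let $\Pi$ be the orthogonal projection onto the complement of the range of $F$. With $\theta=Fb$, problem (4) becomes

$$\min\big\{\tfrac12\|z-W\theta\|^2+\lambda\|\theta\|_1:\ \Pi\theta=0\big\}. \tag{14}$$

**The design.** Let $V=(v_1,\dots,v_q)$. Define an injective matrix $X^0$, acting on $(\theta,\zeta)\in\mathbf R^D\times\mathbf R^q$, by

$$X^0(\theta,\zeta)=\big(W\theta,\ \ M\Pi\theta,\ \ \theta/M,\ \ M^2\zeta-MV^TW\theta\big).$$

Its columns $x_i^0$ have norm $O(M^2)$. For large $M$, let $S$ be diagonal with $S_{ii}=(M^6-\|x_i^0\|^2)^{1/2}$, and put

$$X_M=\begin{pmatrix}X^0&-X^0\\S&S\end{pmatrix}.$$

This matrix has full column rank, and its $2(D+q)$ columns all have norm $M^3$. Write its coefficient vector as $\beta=(\beta^+,\beta^-)$, and set $\beta^+-\beta^-=(\theta,\zeta)$ and $\beta^++\beta^-=\omega$. Split the standard normal response as $y=(z,y_2,y_3,y_4,y_5)$. The Lasso objective is

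$$\begin{aligned}
&\tfrac12\|z-W\theta\|^2+\tfrac12\|y_2-M\Pi\theta\|^2+\tfrac12\|y_3-\theta/M\|^2+\tfrac12\|y_4-M^2\zeta+MV^TW\theta\|^2\\
&\qquad+\tfrac12\|y_5-S\omega\|^2+\lambda\sum_i\max\{|(\theta,\zeta)_i|,|\omega_i|\}.
\end{aligned}$$

**Convergence of the fit.** Fix $y$ and $\lambda>0$. Let $\theta^*$ solve (14), with value $m^*$, and put $m_0=\frac12\|(I-\Pi)y_2\|^2+\frac12\|y_3\|^2$. At the point

$$\theta=\theta^*+\Pi y_2/M,\qquad\zeta=V^TW\theta/M+y_4/M^2,\qquad\omega=S^{-1}y_5,$$

the objective tends to $m^*+m_0$ as $M\to\infty$.

Let $\theta_M$ be the $\theta$-part of the Lasso solution $\widehat\beta$. It is bounded, because $\lambda\|\theta_M\|_1\le\|y\|^2/2$. Also $\|X_M\widehat\beta\|\le\|y\|$ by Lemma 1, so $\Pi\theta_M\to0$. Along any subsequence with $\theta_M\to\bar\theta$, the lower limit of the minimal objective is at least

$$\tfrac12\|z-W\bar\theta\|^2+\lambda\|\bar\theta\|_1+m_0.$$

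Hence $\bar\theta$ solves (14). The fit in (14) is unique, so $W\theta_M\to u_\lambda(z)$.

**Coefficients and standard errors.** Let $J$ index the coefficients $\beta^+_{D+j}$, $1\le j\le q$. Define

$$a_j=\big(v_j,\ 0,\ 0,\ e_j/M,\ MS^{-1}e_{D+j}\big).$$

Direct multiplication gives $a_j^TX_M\beta=2M\beta^+_{D+j}$ for every $\beta$. Thus $a_j^Ty/(2M)$ is a linear unbiased estimator of this coefficient. By the Gauss–Markov theorem, its least squares standard error is at most $\|a_j\|/(2M)$. Consequently,

$$H_J^*\ge\frac{|a_j^TX_M\widehat\beta|}{\max_i\|a_i\|}.$$

Since $a_j\to(v_j,0,0,0,0)$ and $\|X_M\widehat\beta\|\le\|y\|$, the right side tends to $|v_j^Tu_\lambda(z)|$. This holds for every $y$, $j$ and $\lambda$, so

$$\liminf_{M\to\infty}H_J^*\ge\max_j\sup_{\lambda>0}|v_j^Tu_\lambda(z)|.$$

Fatou's lemma gives the stated probability bound.

Finally, the null law of $H_J^*$ depends on the design only through its Gram matrix. It is unchanged when all columns are rescaled by one factor, or when columns orthogonal to the existing ones are appended. We may therefore standardize the design and give it any dimensions $n\ge p\ge2(D+q)$. ∎
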